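\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sr}{\mathbb{S}_r}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sign}{\mathrm{Sign}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Sign-RIP from a Single Difference Quotient:\\ Short Proofs for Robust Low-rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-RIP, introduced by Ma and Fattahi, says that every subgradient of the $\ell_1$-loss at a low-rank error matrix points approximately along that matrix. They proved that Gaussian measurements have this property under any fraction $p<1$ of outliers, and deduced that the subgradient method approximately recovers a rank-$1$ matrix whose rank is over-estimated. We give short, elementary proofs of both results. For the first, we bound all subgradients by one Lipschitz difference quotient, after which the textbook net argument for the ordinary RIP applies. The sample complexity improves from $\delta^{-4}(1-p)^{-4}$ to $\delta^{-2}(1-p)^{-2}$ as a by-product. For the second, we charge the growth of the error to the growth of the signal, and we show that early stopping is unnecessary. The printed convergence theorem mixes two norms. We prove it for either norm, and show that the mixed version is false.
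\end{abstract}

\section{Introduction}
Local search is a standard tool for recovering a low-rank matrix from linear measurements, and its analysis usually starts from the restricted isometry property (RIP)~\cite{RFP}. For Gaussian measurements, RIP has a well-known short proof: concentration at one point, a union bound over a net, and continuity~\cite{BDDW,CP}.

When some measurements are grossly corrupted, one minimizes an $\ell_1$-loss, and the object to control is its subdifferential. Ma and Fattahi~\cite{MF} formulated the appropriate condition, \textit{Sign-RIP}. Their paper has two main results: Gaussian measurements satisfy Sign-RIP (their Theorem~1), and Sign-RIP implies convergence of the over-parameterized subgradient method (their Theorem~3). The short proof of RIP meets two obstacles here. The subdifferential is discontinuous and set-valued. Moreover, the noise destroys homogeneity, so it is not enough to treat matrices of unit norm.

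We remove both obstacles, and then reprove the consequences of Sign-RIP. Our theorems are numbered as in~\cite{MF}, and no result of that paper is used. The contributions are the following.
\begin{itemize}
\item[-] \textit{(Sign-RIP by the textbook argument)} We prove Sign-RIP from scalar Chernoff--Hoeffding bounds and a volume estimate. The proof never counts sign changes. It needs no chaining, VC theory, Talagrand inequality, or previously established RIP.
\item[-] \textit{(Critical points by one identity)} In the rank-$1$ problem, every critical point either is a true solution or has small norm.
\item[-] \textit{(Convergence by one invariant)} A single induction brings the subgradient method within $O(\delta)$ of the true solution. A telescoping sum then controls all later iterates, which confirms the conjecture of~\cite{MF} that early stopping is not needed.
\end{itemize}

\paragraph{Notations}
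We write $\inner{X}{Y}=\mathrm{Tr}(X^\top Y)$, and $\norm{\cdot}$, $\norm{\cdot}_F$ for the operator and Frobenius norms. The set $\Sr$ consists of the symmetric $d\times d$ matrices of rank at most $r$ and unit Frobenius norm. The norm $\norm{M}_{F,r}$ is the maximum of $\inner{M}{Y}$ over all $Y$ of rank at most $r$ with $\norm{Y}_F=1$. It equals the Euclidean norm of the $r$ largest singular values of $M$, and for symmetric $M$ the maximum is attained in $\Sr$. We set $\sign(a)=a/|a|$ for $a\ne0$ and $\sign(0)=[-1,1]$. The standard normal distribution function is $\Phi$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

\section{Background and Prior Work}
One observes $y_i=\inner{A_i}{X^*}+s_i$ for $i=1,\dots,m$, where $X^*\succeq0$ has low rank, the $A_i$ are symmetric, and $\mathbf{s}=(s_i)$ is noise. Given a search rank $r'\le d$, one minimizes
\[
f(U)=\frac1{2m}\sum_{i=1}^m\bigl|y_i-\inner{A_i}{UU^\top}\bigr|,\qquad U\in\R^{d\times r'}.
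\]
The subdifferential is $\partial f(U)=\cQ(UU^\top-X^*)\,U$, where
\[
\cQ(M)=\frac1m\sum_{i=1}^m\sign(\inner{A_i}{M}-s_i)A_i .
\]

\paragraph{Proofs that control sign changes.}
The proof of Sign-RIP in~\cite{MF} splits the deviation into four terms and bounds the number of signs that change between a matrix and its nearest net point. It invokes the $\ell_2$-RIP, the $\ell_1/\ell_2$-RIP, and concentration and maximal inequalities for a class of indicator functions. As written, it treats only $\norm{M}_F=1$. Ding et al.~\cite{DJCQZ} follow the same proof for an operator-norm variant. The sequel~\cite{MF2} obtains the dependence $\delta^{-2}$ on shells $\zeta\le\norm{M}_F\le R$, with additional logarithmic factors. Without noise, Sign-RIP is the sign-product embedding property of one-bit sensing, which has been proved through hyperplane tessellations~\cite{PV} and VC theory~\cite{BL}. Nearly optimal rates in more general settings are due to Ruan~\cite{Ruan}, by VC theory and chaining, and to Abdalla, Balan and Chen~\cite{ABC}, by a covering argument for discontinuous links and unit-norm signals.

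\paragraph{Proofs by convexity or smoothing.}
Foucart~\cite{Foucart} derives the noiseless property for sparse vectors from the $\ell_1/\ell_2$-RIP in a few lines, with a square-root loss. A similar argument appears in~\cite[Appendix B]{MF}, where it is noted that its extension to noise is unclear. Convexity arguments, including the comparison of subgradients with difference quotients, are classical in $M$-estimation~\cite{Pollard,Niemiro}. Davis and Drusvyatskiy~\cite{DD} pass from function values to subgradients, and Genzel and Stollenwerk~\cite{GS} replace a discontinuous link by a Lipschitz one. These two general methods give the rate $m^{-1/4}$. Our proof belongs to this family. What we add is to compose the quotient with $\Phi$, which handles all scales at once, and to use its Lipschitz constant only in choosing the mesh of a net.

\paragraph{Other works.}
The splitting of an iterate into signal and error comes from Li, Ma and Zhang~\cite{LMZ} and is also used in~\cite{MF}. Longer analyses of the subgradient method~\cite{DJCQZ,MF2} cover general rank and reach arbitrary accuracy, under other conditions on $\delta$, the step sizes and the initialization. We do not reprove those results.

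\section{Our Approach: A Difference Quotient for the $\ell_1$-loss}
We first recall the property and the model from~\cite{MF}.

\begin{definition}[Sign-RIP]
Sign-RIP holds with parameters $(r,\delta)$ and scaling function $\varphi>0$ if
\begin{equation}\label{eq:srip}
\Bigl\|Q-\varphi(M)\frac{M}{\norm{M}_F}\Bigr\|_{F,r}\le\delta\,\varphi(M)
\end{equation}
for all symmetric $M\ne0$ of rank at most $r$ and all $Q\in\cQ(M)$.
\end{definition}

\begin{assumption}[Measurements and noise]\label{as}
The $A_i$ are independent symmetric Gaussian matrices, with independent $\mathcal N(0,1)$ entries on the diagonal and $\mathcal N(0,1/2)$ entries above it. The noise is independent of the $A_i$. It vanishes outside a uniformly random set of $pm$ indices, where $0\le p<1$. On that set, its entries are independent copies of an arbitrary real random variable $s$.
\end{assumption}

Thus $\E[\inner{A_i}{X}\inner{A_i}{Y}]=\inner{X}{Y}$ for symmetric $X,Y$. The condition $\E s=0$ of~\cite{MF} is not needed.

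\begin{theorem}\label{thm:rip}
Let Assumption~\ref{as} hold, let $0<\delta\le1$, and suppose that
\[
m\gtrsim\frac{dr\bigl(\log\frac1{(1-p)\delta}\vee1\bigr)}{(1-p)^2\delta^2}.
\]
With probability at least $1-2e^{-cm(1-p)^2\delta^2}$, where $c>0$ is universal, Sign-RIP holds with parameters $(r,\delta)$ and
\[
\varphi(M)=\sqrt{\tfrac2\pi}\Bigl(1-p+p\,\E\,e^{-s^2/(2\norm{M}_F^2)}\Bigr).
\]
\end{theorem}

This contains~\cite[Theorem 1]{MF}, which has $(1-p)^4\delta^4$ in the denominator. Two details of that statement deserve comment. First, the square on $\norm{M}_F$ is missing there, although it is present in the proof. Second, the failure probability is written there as $Ce^{-cm\delta^4}$, and this $c$ must depend on $p$. Indeed, suppose $s\neq0$ almost surely and $d\ge2$. Fix a rank-$1$ matrix $M$ so small that $\varphi(M)\le1-p$, and fix $Y\in\Sr$ orthogonal to $M$. Then $\inner{Q}{Y}\sim\mathcal N(0,1/m)$, and \eqref{eq:srip} fails when this exceeds $(1-p)\delta$. So the exponent in Theorem~\ref{thm:rip} has the best possible order.

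\paragraph{Sketch of the proof for Theorem~\ref{thm:rip}.}
Everything rests on the following scalar facts.

\begin{lemma}[Difference Quotient]\label{lem:h}
For $\tau>0$, the function $h(a,b)=(|a+\tau b|-|a|)/\tau$ satisfies:
\begin{enumerate}
\item[(i)] $\sigma b\le h(a,b)$ for every $\sigma\in\sign(a)$, with equality if $|a|>\tau|b|$;
\item[(ii)] $|h(a,b)|\le|b|$, and $h(a,b)=|b|$ if $ab\ge0$;
\item[(iii)] $|h(a,b)-h(a',b')|\le\frac2\tau|a-a'|+|b-b'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), note that $|a|+\tau\sigma b=\sigma(a+\tau b)\le|a+\tau b|$, with equality if $|a|>\tau|b|$. The rest is the triangle inequality and its equality case.
\end{proof}

By (i), one continuous function dominates every choice of subgradient. An upper bound is all we need, because $\norm{\cdot}_{F,r}$ is a maximum. By (ii), this function concentrates at a rate independent of $\tau$. By (iii), it is enough to check it on a net, and $1/\tau$ enters the sample size only through a logarithm. To handle the scale $\lambda=1/\norm{M}_F$, we write
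\[
\sign(g-\lambda s_i)=\sign\bigl(\Phi(g)-\Phi(\lambda s_i)\bigr).
\]
The new thresholds are bounded and monotone in $\lambda$, so the whole half-line of scales has a small net, whatever the size of the outliers. The complete proof is in Appendix~\ref{app:rip}.

\section{Critical Points in Robust Rank-$1$ Matrix Recovery}
From here on $X^*=uu^\top$ with $\norm{u}=1$, which is the normalization of~\cite{MF}.

\begin{theorem}[Critical Points]\label{thm:crit}
Let $r'=1$, and let Sign-RIP hold with parameters $(2,\delta)$, where $\delta\le1/2$. If $0\in\partial f(U)$, then $UU^\top=X^*$ or $\norm{U}^2\le2\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:crit}. In~\cite[Theorem 2]{MF}, one assumes $\norm{U}\le R$ and $\delta\lesssim R^{-3}$, and the first alternative is $\norm{UU^\top-X^*}_F\lesssim\delta$. Exact equality is obtained there only for $p<1/2$.

\section{The Over-parameterized Rank-$1$ Problem}
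Let $k=\min\{r'+1,d\}$, and let $\norm{\cdot}_\circ$ denote either $\norm{\cdot}_{F,k}$ or $\norm{\cdot}_F$. The algorithm of~\cite{MF} is as follows. Form
\[
Q_{\rm in}\in\frac1m\sum_{i=1}^m\sign(y_i)A_i,\qquad \hat X=Q_{\rm in}/\norm{Q_{\rm in}}_\circ .
\]
Keep the positive parts of the $r'$ largest eigenvalues of $\hat X$, and write the resulting matrix as $BB^\top$ with $B\in\R^{d\times r'}$. Start from $U_0=\alpha B$ and iterate
\begin{equation}\label{eq:alg}
U_{t+1}=U_t-\gamma_tG_tU_t,\qquad G_t=\frac{Q_t}{\norm{Q_t}_\circ},\qquad Q_t\in\cQ(\Delta_t),\qquad\Delta_t=U_tU_t^\top-X^*.
\end{equation}
The choice of $Q_t$ is arbitrary, and we put $G_t=0$ if $Q_t=0$. Write $\Gamma_T=\sum_{t<T}\gamma_t$.

\paragraph{Intuition.}
We follow the signal, the orthogonal error and the total error:
\[
x_t=\norm{U_t^\top u},\qquad z_t=\norm{(I-uu^\top)U_t}_{S_4},\qquad e_t=\norm{\Delta_t}_F .
\]
Here $\norm{E}_{S_4}=\norm{EE^\top}_F^{1/2}$ is the Schatten $4$-norm. It lies between the operator and Frobenius norms, and it replaces the two separate estimates for them in~\cite{MF}. Until $x_t$ is close to $1$, a step increases $x_t$ by at least $\gamma_tx_t/4$ and increases $z_t$ by at most $4\delta\gamma_tx_t$. Hence $z_t-16\delta x_t$ does not increase, and $z_t$ is still $O(\delta)$ when the signal arrives.

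\begin{theorem}\label{thm:conv}
Let Sign-RIP hold with parameters $(k,\delta)$, with $\norm{\cdot}_\circ$ as the norm in~\eqref{eq:srip}. Suppose that $\delta\le10^{-3}$, $0<\alpha\le\sqrt\delta/\sqrt[4]{r'}$ and $0\le\gamma_t\le\delta$. Then
\begin{equation}\label{eq:main}
\norm{U_TU_T^\top-X^*}_F\le85\delta+20\delta\,\Gamma_T\qquad\text{whenever }\Gamma_T\ge5\log(2/\alpha).
\end{equation}
In particular, let $\alpha\asymp\sqrt\delta/\sqrt[4]{r'}$ and $\gamma_t=\eta_0\rho^t$, where $0<\eta_0\le\delta$ and $\rho=1-\eta_0/(\kappa\log\frac1\alpha)$ for a fixed constant $\kappa\ge20$. Put $T_0=\kappa\log(\frac1\alpha)/\eta_0\asymp\log(\frac{r'}\delta)/\eta_0$. Then, for every $T\ge T_0$,
\begin{equation}\label{eq:geo}
\norm{U_TU_T^\top-X^*}_F^2\lesssim\delta^2\log^2(r'/\delta).
\end{equation}
\end{theorem}

The bound~\eqref{eq:geo} is that of~\cite[Theorem 3]{MF}, now with no upper limit on $T$. Larger constants in the conditions on $\alpha$ and $\eta_0$ are accommodated by enlarging $\delta$ by a constant factor.

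\begin{remark}[The two norms]
The printed statement in~\cite{MF} assumes Sign-RIP in $\norm{\cdot}_{F,k}$ but normalizes by $\norm{\cdot}_F$. Its proof uses~\eqref{eq:srip} in $\norm{\cdot}_F$. The difference between these two forms of Sign-RIP was pointed out in~\cite{DJCQZ}. With $\norm{\cdot}_\circ=\norm{\cdot}_F$, Theorem~\ref{thm:conv} treats the printed algorithm under the hypothesis that its proof uses. With $\norm{\cdot}_\circ=\norm{\cdot}_{F,k}$, it treats the printed hypothesis. The two coincide when $r'\ge d-1$.

In general, the mixed statement is false. Take $r'=1$ and $\mathbf s=0$, fix a small $\delta$, and let $d\to\infty$ with $m=C_\delta d$ as in Theorem~\ref{thm:rip}. With probability tending to one, Sign-RIP holds with parameters $(2,\delta)$, and hence $\norm{Q_{\rm in}}\le2$. The component of $Q_{\rm in}$ orthogonal to $X^*$ has $d(d+1)/2-1$ independent $\mathcal N(0,1/m)$ coordinates, so $\norm{Q_{\rm in}}_F\to\infty$ in probability. Frobenius normalization therefore gives $\norm{U_0}\to0$. Since $\norm{U_T}\le\exp(\Gamma_T)\norm{U_0}$ and $\Gamma_T$ is bounded independently of $d$, the error tends to $1$.
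\end{remark}

Theorems~\ref{thm:rip} and~\ref{thm:conv} together give the following guarantee.

\begin{corollary}
Let Assumption~\ref{as} hold, take $\norm{\cdot}_\circ=\norm{\cdot}_{F,k}$, and choose the parameters as in Theorem~\ref{thm:conv}. If $m\gtrsim dr'\log\bigl(\frac1{(1-p)\delta}\bigr)/((1-p)\delta)^2$, then with probability at least $1-2e^{-cm(1-p)^2\delta^2}$ the bound~\eqref{eq:geo} holds for all $T\ge T_0$.
\end{corollary}

\paragraph{Structure of the proof for Theorem~\ref{thm:conv}.}
The following three lemmas hold under the hypotheses of the theorem. They are proved in Appendix~\ref{app:conv}.

\begin{lemma}[Initialization]\label{lem:init}
We have $\alpha/2\le x_0\le2\alpha$, $z_0\le\min\{2\delta,x_0/2\}$ and $\norm{U_0}_F\le1$.
\end{lemma}

\begin{lemma}[Arrival]\label{lem:arrive}
If $\Gamma_T\ge5\log(2/\alpha)$, then $e_t\le80\delta$ for some $t\le T$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stay}
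For all $t\le T$, we have $e_T\le\max\{e_t,6\delta\}+5\delta(1+4\Gamma_T)$.
\end{lemma}

The last two lemmas give~\eqref{eq:main}. For geometric steps, $\Gamma_T=\kappa\log(1/\alpha)(1-\rho^T)$, and $\rho^T\le1/2$ when $T\ge T_0$. Hence $5\log(2/\alpha)\le\Gamma_T\le\kappa\log(1/\alpha)$, and~\eqref{eq:geo} follows.\hfill$\square$

\section{Conclusion}
Once subgradients are replaced by a difference quotient, Sign-RIP follows from the same net argument as the classical RIP, at all scales and for an arbitrary outlier distribution. Its consequences for rank-$1$ recovery follow from one identity, one invariant and one telescoping sum. We have not tried to remove the logarithm from the sample complexity, or to extend the short convergence proof to higher rank.

\appendix

\section{Proof of Sign-RIP (Theorem~\ref{thm:rip})}\label{app:rip}
Put $\epsilon=(1-p)\delta/40$. By the hypothesis on $m$, we may assume $m\ge80\,dr\,\epsilon^{-2}\log(5/\epsilon^4)$. Take $\tau=\epsilon^3$ in Lemma~\ref{lem:h}. For $w=(X,Y,\lambda)\in\Sr\times\Sr\times[0,\infty)$, define
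\[
a_i=\Phi(\inner{A_i}{X})-\Phi(\lambda s_i),\qquad b_i=\inner{A_i}{Y},\qquad H(w)=\frac1m\sum_{i=1}^mh(a_i,b_i).
\]
If $X=M/\norm{M}_F$ and $\lambda=1/\norm{M}_F$, then $\sign(a_i)=\sign(\inner{A_i}{M}-s_i)$. So Lemma~\ref{lem:h}(i) gives
\begin{equation}\label{eq:dom}
\inner{Q}{Y}\le H(w)\qquad\text{for all }Q\in\cQ(M).
\end{equation}
We now bound $H$. In Steps 1--3 we condition on $\mathbf s$.

\paragraph{Step 1: the mean.}
The variable $g=\inner{A_i}{X}$ is standard normal, and $\E[b_i\mid g]=\inner{X}{Y}g$. Hence
\[
\E[\sign(a_i)b_i]=\inner{X}{Y}\,\E[g\,\sign(g-\lambda s_i)]=\sqrt{2/\pi}\,e^{-\lambda^2s_i^2/2}\inner{X}{Y}.
\]
By Lemma~\ref{lem:h}(i) and (ii), and by separating the cases $|b_i|>1/\epsilon$ and $|b_i|\le1/\epsilon$,
\[
h(a_i,b_i)-\sign(a_i)b_i\le2|b_i|\,\mathbf 1\{|a_i|\le\epsilon^3|b_i|\}\le2\epsilon b_i^2+\tfrac2\epsilon\,\mathbf 1\{|a_i|\le\epsilon^2\}.
\]
Since $a_i$ is uniform on an interval of length one, the right side has mean at most $6\epsilon$. Thus
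\begin{equation}\label{eq:mean}
\E H(w)\le\hat\varphi(\lambda)\inner{X}{Y}+6\epsilon,\qquad\text{where }\ \hat\varphi(\lambda)=\sqrt{\tfrac2\pi}\,\frac1m\sum_{i=1}^me^{-\lambda^2s_i^2/2}.
\end{equation}

\paragraph{Step 2: the net.}
The function $\psi(\lambda)=\frac1m\sum_i\Phi(\lambda|s_i|)$ takes values in $[1/2,1]$. By the symmetry and monotonicity of $\Phi$,
\[
\frac1m\sum_{i=1}^m|\Phi(\lambda s_i)-\Phi(\lambda's_i)|=|\psi(\lambda)-\psi(\lambda')|.
\]
So $[0,\infty)$ has an $\epsilon^4$-net $\Lambda$ for this pseudometric with $|\Lambda|\le\epsilon^{-4}$. Let $\mathcal N$ be the $\epsilon^4$-net of $\Sr$ from Lemma~\ref{lem:net}. Since $|h(a_i,b_i)|\le|b_i|$, Lemma~\ref{lem:chernoff} and a union bound give
\begin{equation}\label{eq:net}
H(w')\le\E H(w')+\epsilon\qquad\text{for all }w'\in\mathcal N\times\mathcal N\times\Lambda,
\end{equation}
except with probability at most $(5/\epsilon^4)^{5dr}e^{-m\epsilon^2/8}\le e^{-m\epsilon^2/16}$.

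\paragraph{Step 3: continuity.}
Let $K=\max_{Z\in\Sr}\frac1m\sum_i|\inner{A_i}{Z}|$, which is finite. Given $w$, choose a net point $w'=(X',Y',\lambda')$ within $\epsilon^4$ of it in each coordinate. By the spectral theorem, $X-X'$ is a sum of two symmetric matrices of rank at most $r$ and Frobenius norm at most $\epsilon^4$. Hence $\frac1m\sum_i|\inner{A_i}{X-X'}|\le2K\epsilon^4$. Also $\E|\inner{A_i}{X-X'}|\le\epsilon^4$, and both bounds hold for $Y-Y'$ as well. Since $\Phi$ is $1$-Lipschitz, Lemma~\ref{lem:h}(iii) yields
\[
|H(w)-H(w')|\le(6K+2)\epsilon,\qquad|\E H(w)-\E H(w')|\le5\epsilon .
\]
Together with~\eqref{eq:mean} and~\eqref{eq:net}, this shows that
\begin{equation}\label{eq:all}
H(w)\le\hat\varphi(\lambda)\inner{X}{Y}+(6K+14)\epsilon\qquad\text{for all }w.
\end{equation}
At $w=(Z,Z,0)$ we have $a_ib_i\ge0$, so $H(w)=\frac1m\sum_i|\inner{A_i}{Z}|$. Thus~\eqref{eq:all} itself gives $K\le1+(6K+14)/40$. It follows that $K\le2$, and the last term of~\eqref{eq:all} is at most $26\epsilon$.

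\paragraph{Step 4: the noise.}
Let $\bar\varphi(\lambda)=\sqrt{2/\pi}\,(1-p+p\,\E e^{-\lambda^2s^2/2})$, so that $\varphi(M)=\bar\varphi(1/\norm{M}_F)$. We compare $\hat\varphi$ with $\bar\varphi$ as in the Glivenko--Cantelli theorem. Both extend to continuous nonincreasing maps $[0,\infty]\to[0,1]$. Choose at most $2/\epsilon$ points, including $0$ and $\infty$, such that $\bar\varphi$ drops by at most $\epsilon$ between consecutive points. Given the corrupted set, $\hat\varphi(\lambda)$ is an average of $m$ independent variables in $[0,1]$ and has mean $\bar\varphi(\lambda)$. By Hoeffding's inequality, $|\hat\varphi-\bar\varphi|\le\epsilon$ at all chosen points, except with probability at most $(4/\epsilon)e^{-2m\epsilon^2}\le e^{-m\epsilon^2/16}$. Monotonicity then gives $|\hat\varphi-\bar\varphi|\le2\epsilon$ everywhere.

Combine this with~\eqref{eq:dom} and~\eqref{eq:all}. With probability at least $1-2e^{-m\epsilon^2/16}$,
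\[
\Bigl\langle Q-\varphi(M)\frac{M}{\norm{M}_F},\,Y\Bigr\rangle\le28\epsilon\le\sqrt{2/\pi}\,(1-p)\delta\le\delta\varphi(M)
\]
for all symmetric $M\neq0$ of rank at most $r$, all $Q\in\cQ(M)$ and all $Y\in\Sr$. Maximizing over $Y$ gives~\eqref{eq:srip}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}
Suppose that $U\ne0$ and $\Delta=UU^\top-X^*\ne0$. Put $n=\norm{U}^2$, $v=U/\norm{U}$ and $q=\inner{u}{v}^2$. Expanding the squares gives
\[
\norm{\Delta v}^2=(n-q)^2+q(1-q)=\norm{\Delta}_F^2-(1-q).
\]
Some $Q\in\cQ(\Delta)$ satisfies $Qv=0$, so~\eqref{eq:srip} gives $\norm{\Delta v}\le\delta\norm{\Delta}_F$. With $\beta=\delta/\sqrt{1-\delta^2}$, this reads
\[
(n-q)^2+q(1-q)\le\beta^2(1-q).
\]
If $q=1$, then $n=1$ and $\Delta=0$, which was excluded. Hence $q\le\beta^2$ and $n\le q+\beta\le2\delta$.\hfill$\square$

\section{Proofs for the Convergence Analysis}\label{app:conv}
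We use two observations. First, if $M$ is symmetric and $V$ has rank at most $k$, then
\begin{equation}\label{eq:prod}
\norm{MV}_F\le\norm{M}_{F,k}\norm{V},
\end{equation}
because $\norm{MV}_F^2=\inner{M}{MVV^\top}\le\norm{M}_{F,k}\norm{MV}_F\norm{V}$. Second, if $e_t>0$, then $Q_t/\varphi(\Delta_t)$ is within $\delta$ of the unit vector $\Delta_t/e_t$ in the norm $\norm{\cdot}_\circ$. Normalizing it moves it by at most $\delta$, so
\begin{equation}\label{eq:G}
G_t=\Delta_t/e_t+W_t,\qquad\norm{W_t}_{F,k}\le2\delta .
\end{equation}
In all cases $\norm{G_t}_{F,k}\le1$. When discussing a single step, we drop the index $t$, mark the next iterate by $+$, and write $\mu=\gamma/e$. Let $P=I-uu^\top$.

\subsection{Proof of Lemma~\ref{lem:init}}
Since $-Q_{\rm in}\in\cQ(-X^*)$, the argument for~\eqref{eq:G} gives $\norm{\hat X-X^*}_{F,k}\le2\delta$. Among positive semidefinite matrices of rank at most $r'$, the matrix $BB^\top$ is nearest to $\hat X$. In particular, $\norm{\hat X-BB^\top}_F\le\norm{\hat X-X^*}_F$. For $D=BB^\top-X^*$, which has rank at most $k$, this means
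\[
\norm{D}_F^2\le2\inner{\hat X-X^*}{D}\le4\delta\norm{D}_F .
\]
So $\norm{D}_F\le4\delta$. The lemma now follows from
\[
x_0^2=\alpha^2(1+u^\top Du),\qquad z_0^2=\alpha^2\norm{PDP}_F,\qquad\norm{U_0}_F^2\le\alpha^2\sqrt{r'}\,\norm{X^*+D}_F,
\]
together with $\alpha^2\sqrt{r'}\le\delta\le10^{-3}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:arrive}}
Write $U=uv^\top+E$, where $v=U^\top u$ and $E=PU$. Then $U^\top U=vv^\top+E^\top E$ and $\Delta=(x^2-1)uu^\top+Evu^\top+uv^\top E^\top+EE^\top$. Therefore
\begin{equation}\label{eq:split}
\norm{U}^2\le x^2+z^2,\qquad|1-x^2|\le e\le|1-x^2|+2xz+z^2 .
\end{equation}
Let $t_*$ be the first time at which $x_t^2\ge1-40\delta$, with $t_*=\infty$ if there is none. By Lemma~\ref{lem:init}, $t_*\ge1$. We claim that for all $t\le t_*$,
\begin{equation}\label{eq:inv}
x_t\ge x_0\exp(\Gamma_t/5),\qquad z_t\le z_0+16\delta x_t .
\end{equation}
This is clear for $t=0$. Suppose that it holds at some $t<t_*$. Lemma~\ref{lem:init} gives $z\le\min\{18\delta,x\}$, and so $z^2\le\delta$. Since $1-x^2>40\delta$, it follows from~\eqref{eq:split} that
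\[
\norm{U}\le\min\{1,2x\},\qquad\gamma\le e\le1-x^2+37\delta\le2(1-\norm{U}^2).
\]
By~\eqref{eq:alg} and~\eqref{eq:G},
\[
v^+=v+\mu(I-U^\top U)v-\gamma U^\top Wu,\qquad E^+=E(I-\mu U^\top U)-\gamma PWU .
\]
Here $\mu(I-U^\top U)\succeq\frac\gamma2I$ and $\norm{I-\mu U^\top U}\le1$, while $\norm{WU}_F\le4\delta x$ by~\eqref{eq:prod}. Hence
\[
x^+\ge(1+\tfrac\gamma2-4\delta\gamma)x\ge(1+\tfrac\gamma4)x,\qquad z^+\le z+4\delta\gamma x\le z+16\delta(x^+-x).
\]
As $1+\gamma/4\ge\exp(\gamma/5)$, this proves~\eqref{eq:inv} at time $t+1$.

If $t_*>T$, then~\eqref{eq:inv} gives $x_T\ge1$, a contradiction. So $t_*\le T$. At that time $x_{t_*}\le(1+\delta)\norm{U_{t_*-1}}\le1+\delta$. Thus $|1-x_{t_*}^2|\le40\delta$ and $z_{t_*}\le19\delta$, and~\eqref{eq:split} gives $e_{t_*}\le80\delta$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:stay}}
Let $X=UU^\top$, so that $\norm{X}\le1+e$ and
\[
\Delta^+=\Delta-\gamma(GX+XG)+\gamma^2GXG .
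\]
If $e<2\delta$, then~\eqref{eq:prod} gives $e^+\le e+3\gamma(1+e)\le6\delta$. If $e\ge2\delta$, then $\mu\norm{X}\le1$, so $R=\frac12I-\mu X$ has $\norm{R}\le\frac12$. In this case~\eqref{eq:G} gives
\[
\Delta^+=R\Delta+\Delta R-\gamma(WX+XW)+\gamma^2GXG,
\]
and so $e^+\le e+(4\delta+\gamma)\gamma(1+e)$. In both cases,
\begin{equation}\label{eq:step}
e^+\le\max\{e,6\delta\}+5\delta\gamma(1+e).
\end{equation}
Next, $\inner{G}{X}=\inner{G}{\Delta}+u^\top Gu\ge(1-2\delta)e-1$ and $\norm{GU}_F^2\le1+e$. Hence
\[
\norm{U^+}_F^2=\norm{U}_F^2-2\gamma\inner{G}{X}+\gamma^2\norm{GU}_F^2\le\norm{U}_F^2-\gamma(1+e)+4\gamma .
\]
Summing and using $\norm{U_0}_F\le1$, we get $\sum_{j<T}\gamma_j(1+e_j)\le1+4\Gamma_T$. Iterating~\eqref{eq:step} from $t$ to $T$ proves the lemma.\hfill$\square$

\section{Auxiliary Lemmas}
Both facts are standard. We include their proofs for completeness.

\begin{lemma}[Covering; cf.~\cite{CP}]\label{lem:net}
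For $0<\zeta\le1$, there is a $\zeta$-net $\mathcal N\subset\Sr$ in the Frobenius norm with $|\mathcal N|\le(5/\zeta)^{2dr}$.
\end{lemma}
\begin{proof}
Every $X\in\Sr$ equals $VW^\top$ for a pair of $d\times r$ matrices in the unit ball of the norm $\max\{\norm{V},\norm{W}_F\}$. On this ball, $(V,W)\mapsto VW^\top$ is $2$-Lipschitz. A $\zeta$-separated subset of $\Sr$ therefore lifts to a $\zeta/2$-separated subset of the ball. By comparing volumes, it has at most $(1+4/\zeta)^{2dr}$ points. A maximal such subset is a $\zeta$-net.
\end{proof}

\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
Let $\xi_1,\dots,\xi_m$ be independent, with $|\xi_i|\le|g_i|$ for some standard normal variables $g_i$. Then $\mathbb P\bigl(\frac1m\sum_i(\xi_i-\E\xi_i)>\epsilon\bigr)\le e^{-m\epsilon^2/8}$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
Let $\xi_i'$ be an independent copy of $\xi_i$. By Jensen's inequality, symmetry and convexity,
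\[
\E e^{t(\xi_i-\E\xi_i)}\le\E\cosh\bigl(t(\xi_i-\xi_i')\bigr)\le\E\cosh(2t\xi_i)\le\E\cosh(2tg_i)=e^{2t^2}.
\]
Apply Markov's inequality to the product of these exponentials, with $t=\epsilon/4$.
\end{proof}

\end{document}
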